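# Perpetual Spinning of Two Passive Chaplygin Beanies Sharing a Light Platform

Claude

*Autonomous unpublished manuscript*

**Abstract**—A passive wheeled robot can shed its rotation without losing energy. A spring-loaded Chaplygin beanie, alone on a freely translating platform, stops turning and coasts. In this paper we ask whether this remains true when several beanies share the platform. We prove that it does if the platform's mass per robot exceeds a constant determined by bounds on the robots' parameters and on the energy. On a sufficiently light platform it fails for two robots. Every beanie has a partner, with a prescribed wheel offset and inertia and a sufficiently stiff spring, such that an open set of initial states is attracted to motions in which both spin forever, with locked headings, in a bounded region. For any two identical beanies, spinning motions fill a set of positive measure. The motions we construct have energy of the order of the reciprocal of the platform's mass.

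## I. Introduction

A no-slip constraint does no work, yet it often acts like a damper. The Chaplygin beanie, a cart with a rear wheel and a balanced rotor, is a simple example. Buchanan, Dear, Kelly, Travers, and Choset [1] join the rotor to the cart by a torsional spring and place the robot on a platform that is free to translate. Their Proposition 1 says that, after release from rest, the rotation dies out and leaves forward momentum. They also propose the platform as a channel for mechanical communication between robots.

Can that communication defeat the damping? In other words, can two unpowered robots, each of which would stop turning if left alone, keep each other turning forever?

Our first objective is to find conditions under which they cannot. Proposition 1 treats any number of beanies with bounded parameters and bounded energy. All rotation decays once the platform's mass per robot is large enough.

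Our second objective is to show that on a sufficiently light platform they can. We construct periodic motions, which we call *waltzes*, in which two beanies spin at a common mean rate with a nearly constant angle between their headings (Proposition 2). We then derive an explicit sufficient condition for a waltz to attract nearby motions of the same energy (Proposition 3). Every beanie has a partner with which this condition holds (Proposition 4). For two identical beanies, some waltzes are surrounded by invariant tori of positive total measure (Proposition 5). All these motions have zero total linear momentum, as in [1], but we do not claim that they can be reached from rest.

Section II reviews related work and Section III states the two general results we use. Section IV derives the model and treats heavy platforms. Section V constructs the waltzes and linearizes about them, and Section VI studies their stability. Section VII lists the questions that remain.

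## II. Prior Work

The internally actuated beanie was analyzed in [3]. The single passive beanie on a platform is treated in [1], [2]. Those papers also find numerically that a driven platform propels the robot best at frequencies between

$$\omega_{nat}=\sqrt{k/B},\qquad \omega_{mod}=\sqrt{k(B+C)/(BC)},$$

in the notation of Section IV. This band will reappear below with no forcing present.

The closest earlier study of two robots is [4]. It shows that an actuated beanie can entrain a passive one through the platform, and that two passive beanies can settle to a common heading. More recently, Moradi and Kelly [5] simulated two actuated jointed robots on a free platform and steered a passive one by driving the platform. We know of no earlier result on persistent rotation of passive robots sharing a platform.

Attractors are a familiar feature of energy-conserving nonholonomic systems. Straight motion is asymptotically stable for an articulated trailer [6]. Chaotic motion has been found numerically for a Chaplygin sleigh with a passive internal rotor [7] and for a sleigh in a quadratic potential [8]. In our problem there is no external field, and either robot alone stops turning.

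The idea that small vibrations produce mean torques which synchronize rotors on a movable base belongs to vibrational mechanics [9], where the rotors are usually driven and damped. Our tools are Lyapunov–Schmidt reduction and Floquet theory [10]. The passage from periodic orbits to invariant tori follows the idea of exciting elliptic normal modes in reversible systems [11], [12].

## III. Mathematical Preliminaries

### A. Floquet Frequencies

We call $z\in\mathbb C$ a *Floquet frequency* of a $2\pi$-periodic orbit if its variational equation has a nonzero solution $e^{izt}v(t)$ with $v$ of period $2\pi$. The corresponding multiplier is $e^{2\pi iz}$. Suppose that the multiplier $1$ is simple and all other multipliers have $\operatorname{Im}z>0$. Then the orbit attracts a neighborhood exponentially, with asymptotic phase. Both the orbit and this property persist under small smooth changes of the vector field [10].

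### B. Invariant Tori of Reversible Systems

We use the reversible KAM theorem under Rüssmann's nondegeneracy condition [11], [12, Ch. 2]. Let $\mathcal B\subset\mathbb R^m$ be a closed ball. Let $\varpi:\mathcal B\to\mathbb R^n$ be real analytic, with components that are linearly independent as functions. Consider a real analytic system

$$\dot\varphi=\varpi(I)+f_1(\varphi,I),\qquad \dot I=f_2(\varphi,I)$$

on $\mathbb T^n\times\mathcal B$ that is reversible under $(\varphi,I)\mapsto(-\varphi,I)$. If $f_1,f_2$ are sufficiently small on a fixed complex neighborhood of $\mathbb T^n\times\mathcal B$, then invariant $n$-tori with quasiperiodic flow fill a set of positive Lebesgue measure.

## IV. Role of the Platform's Mass

### A. Robot Description

We place $N$ copies of the model in [1] on a platform of mass $M$ and velocity $V$. Beanie $i$ has mass $m_i$, cart inertia $C_i$, rotor inertia $B_i$, and spring stiffness $k_i$. Its wheel lies a distance $a_i$ behind its center of mass. All parameters are positive, and the robots interact only through the platform.

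Let $\theta_i$ be the heading, $\omega_i=\dot\theta_i$, and $\phi_i$ the rotor angle relative to the cart. Let $r_i$ be the velocity of the center of mass relative to the platform. The Lagrangian is

$$\mathcal L=\tfrac12M|V|^2+\tfrac12\sum_i\Big(m_i|r_i+V|^2+C_i\omega_i^2+B_i(\omega_i+\dot\phi_i)^2-k_i\phi_i^2\Big).$$

With $e_i=(\cos\theta_i,\sin\theta_i)$ and $n_i=(-\sin\theta_i,\cos\theta_i)$, the wheel constraint is $r_i\cdot n_i=a_i\omega_i$. Thus

$$r_i=s_ie_i+a_i\omega_in_i, \tag{1}$$

where $s_i$ is the rolling speed.

### B. Reduced Equations

Let $\lambda_in_i$ be the force on wheel $i$, and put $p_i=B_i(\omega_i+\dot\phi_i)$. The Lagrange–d'Alembert equations are

$$\begin{aligned}m_i(\dot r_i+\dot V)&=\lambda_in_i,& M\dot V&=-\textstyle\sum_j\lambda_jn_j,\\ C_i\dot\omega_i&=k_i\phi_i-a_i\lambda_i,& \dot p_i&=-k_i\phi_i.\end{aligned}\tag{2}$$

In particular, $L_i=C_i\omega_i+p_i$ satisfies $\dot L_i=-a_i\lambda_i$. Write $\theta_{ij}=\theta_i-\theta_j$. Differentiating (1) gives

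$$\dot s_i=a_i\omega_i^2+\frac1M\sum_j\lambda_j\sin\theta_{ij},\qquad (K\lambda)_i=a_i\dot\omega_i+s_i\omega_i, \tag{3}$$

where $K=\operatorname{diag}(1/m_i)+M^{-1}(\cos\theta_{ij})$. The second summand is a Gram matrix, so $K\ge\operatorname{diag}(1/m_i)$.

These equations determine $\lambda$. They define a flow on the $(5N-1)$-dimensional *reduced space* of the $s_i,\omega_i,\phi_i,p_i$ and the heading differences. We work in the frame where the total linear momentum is zero. The energy $E$ is conserved and its level sets are compact.

**Definition IV.1 (Relaxation).** A motion *relaxes* if $\omega_i,\phi_i,\dot\phi_i\to0$ and $s_i$ converges as $t\to\infty$, for every $i$.

**Definition IV.2 (Waltz).** For $N=2$, a *waltz* is a periodic orbit in the reduced space along which $\omega_1,\omega_2>0$ and $\sin(\theta_2-\theta_1)\neq0$.

### C. Relaxation on a Heavy Platform

**Proposition 1.** *For each $R\ge1$ there is a constant $M_*(R)$ with the following property. If all robot parameters lie in $[1/R,R]$ and $M\ge NM_*(R)$, then every motion with $E\le R$ relaxes. If $N=1$, every motion relaxes, for every $M>0$.*

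*Proof.* Suppose $M\ge N$. We write $\lesssim$ for inequalities whose constants depend only on $R$, and $\|\cdot\|$ for the norm of $L^2([0,T];\mathbb R^N)$. Terms $O(1)$ are bounded independently of $T$.

Energy conservation gives $|s_i|,|\omega_i|,|\phi_i|,|p_i|\lesssim1$. Hence $K^{-1}$ and $\dot K$ have operator norm $\lesssim1$. Regard $a,C,k,s$ as diagonal matrices. Eliminating $\lambda$ from (2) and (3) gives

$$k\phi=(C+aK^{-1}a)\dot\omega+aK^{-1}s\,\omega.$$

Pair this with $\phi$, integrate by parts, and use $\dot\phi_i=p_i/B_i-\omega_i$. We obtain

$$\|\phi\|^2\lesssim(\|\phi\|+\|p\|+\|\omega\|)\|\omega\|+O(1).$$

The identity $\frac{d}{dt}(p_i\phi_i)=p_i^2/B_i-k_i\phi_i^2-p_i\omega_i$ gives $\|p\|^2\lesssim\|\phi\|^2+\|\omega\|^2+O(1)$. By Young's inequality,

$$\|\phi\|^2+\|p\|^2+\|L\|^2\lesssim\|\omega\|^2+O(1). \tag{4}$$

Next, (3) and $\dot L_j=-a_j\lambda_j$ give

$$\frac{d}{dt}\Big(s_i+\frac1M\sum_j\frac{L_j}{a_j}\sin\theta_{ij}\Big)=a_i\omega_i^2+\frac1M\sum_j\frac{L_j}{a_j}(\omega_i-\omega_j)\cos\theta_{ij}. \tag{5}$$

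Sum over $i$ and integrate. By (4),

$$\|\omega\|^2\lesssim\frac NM\|L\|\|\omega\|+O(1)\lesssim\frac NM\|\omega\|^2+O(1).$$

If $M/N$ is large enough, then $\omega,\phi,p$ lie in $L^2(0,\infty)$. Their derivatives are bounded, so they tend to zero. The right side of (5) is integrable and $L\to0$, so $s_i$ converges.

For $N=1$ the sums in (5) vanish and $K$ is constant, so no condition on $M$ is needed. ∎

## V. Two Beanies on a Light Platform

From now on $N=2$ and $M=\varepsilon^2$. A massless platform can satisfy two nonparallel wheel constraints without exerting any force, so at $\varepsilon=0$ the robots move freely. We perturb the free motions in which both spin at a rate $\nu$ and their relative speed is of order $1/\varepsilon$.

### A. Rescaling

Changing the unit of time so that $\nu=1$ replaces $k_i$ by $k_i/\nu^2$ and alters no other parameter. We make this change and put

$$J_i=B_i+C_i,\qquad \beta_i=\frac{a_i}{J_i},\qquad g_i=\frac{a_iB_i}{J_iC_i},\qquad \Omega_i^2=\frac{k_iJ_i}{B_iC_i}.$$

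By (2), a wheel force $e^{izt}$ produces the heading oscillation $\chi_i(z)e^{izt}$, where

$$\chi_i(z)=\frac{\beta_i}{z^2}+\frac{g_i}{z^2-\Omega_i^2}=\frac{a_i\,(z^2-k_i/B_i)}{C_i\,z^2(z^2-\Omega_i^2)}. \tag{6}$$

Set $b_i=\chi_i(1)$ and $d_i=-\chi_i'(1)$. Note that $b_i<0$ exactly when $\nu$ lies in the band $(\omega_{nat},\omega_{mod})$ of beanie $i$.

Let $S_i=\varepsilon s_i$, $\Lambda_i=\lambda_i/\varepsilon$, and $W=\varepsilon(r_2-r_1)$. Let $\psi$ be the direction of $W$, and put $\vartheta_i=\theta_i-\psi$ and $\alpha=\vartheta_2-\vartheta_1$. We work on compact sets where $W\ne0$ and $0<\alpha<\pi$. In the equations of motion, $O(\varepsilon^n)$ denotes $\varepsilon^n$ times an analytic function. Products of two-component vectors are taken componentwise, and $\mathbf 1=(1,1)$.

Computing $W\cdot n_2$ and $W\cdot n_1$ from (1) gives

$$\begin{aligned}S&=-\frac{|W|}{\sin\alpha}(\sin\vartheta_2,\ \sin\vartheta_1)+\varepsilon S^1,\\ S^1&=\frac{1}{\sin\alpha}(a_1\omega_1\cos\alpha-a_2\omega_2,\ \ a_1\omega_1-a_2\omega_2\cos\alpha).\end{aligned} \tag{7}$$

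By (2), $\dot W=\varepsilon^2(\Lambda_2n_2/m_2-\Lambda_1n_1/m_1)$. Therefore

$$\dot\psi=\varepsilon^2q,\qquad q=\frac1{|W|}\Big(\frac{\Lambda_2\cos\vartheta_2}{m_2}-\frac{\Lambda_1\cos\vartheta_1}{m_1}\Big). \tag{8}$$

Let $\mu=m_1m_2/(m_1+m_2)$, and label energy levels by $w=\varepsilon\sqrt{2E/\mu}$. The relative translation of the robots has energy $\mu|W|^2/(2\varepsilon^2)$. The remaining energy is $O(1)$, because $V=O(1/\varepsilon)$ and the robots' combined momentum is $-MV$. Thus $|W|=w+O(\varepsilon^2)$.

Finally, split $\vartheta_i=\Theta_i+\eta_i$ with $\eta_i=-B_i\phi_i/J_i$. Then $\dot\Theta_i+\varepsilon^2q=L_i/J_i$, and $(\Theta,\dot\Theta,\eta,\dot\eta)$ are coordinates on the eight-dimensional energy level. Equations (2) and (3) become

$$\frac d{dt}\big(\dot\Theta_i+\varepsilon^2q\big)=-\varepsilon\beta_i\Lambda_i,\qquad \ddot\eta_i+\Omega_i^2\eta_i=-\varepsilon g_i\Lambda_i, \tag{9}$$

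$$\Lambda=G^{-1}\big(S\dot\vartheta-\varepsilon a\Omega^2\eta\big)+O(\varepsilon^2),\qquad G=\begin{pmatrix}1&\cos\alpha\\ \cos\alpha&1\end{pmatrix}. \tag{10}$$

In (10) we may evaluate (7) with $|W|=w$ and $\omega=\dot\vartheta$.

### B. Periodic Trajectories

At $\varepsilon=0$, consider the solutions $\Theta_i=t+x_i$, $\eta=0$. Write

$$\delta=x_2-x_1,\qquad c=\cos\delta,\qquad \sigma=\sin\delta,\qquad \kappa=\frac{w^2}{2\sigma^4}.$$

Along these solutions, $S$ and $\Lambda$ equal

$$S^0=-\frac w\sigma(\sin\vartheta_2,\ \sin\vartheta_1),\qquad \Lambda^0=\frac w{\sigma^2}(-\cos\vartheta_1,\ \cos\vartheta_2).$$

With $\langle\cdot\rangle$ denoting the mean over a period and $\{i,j\}=\{1,2\}$, we have

$$\begin{gathered}\dot S^0=\sigma(-\Lambda_2^0,\ \Lambda_1^0),\qquad \langle(\Lambda_i^0)^2\rangle=\kappa,\qquad \langle\Lambda_1^0\Lambda_2^0\rangle=-c\kappa,\\ \langle S_i^0\Lambda_i^0\rangle=\sigma^2\kappa,\qquad\langle S_i^0\Lambda_j^0\rangle=0.\end{gathered}\tag{11}$$

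A variation $\xi$ of $\vartheta$ changes $S_i$ by $\dot S_i^0\xi_j-(c/\sigma)S_i^0(\xi_2-\xi_1)$ and changes $\cos\alpha$ by $-\sigma(\xi_2-\xi_1)$. Substituting in $G\Lambda=S\dot\vartheta$, we find that at $\varepsilon=0$ it changes $\Lambda$ by

$$\mathcal T\xi=G^{-1}\frac d{dt}(S^0\xi)-\frac c\sigma(\xi_2-\xi_1)\Lambda^0. \tag{12}$$

**Proposition 2.** *Let $\Omega_1,\Omega_2\notin\mathbb Z$, and let $\delta\in(0,\pi)$ and $\kappa>0$ satisfy*

$$a_1=c\kappa(b_2+cb_1),\qquad a_2=c\kappa(b_1+cb_2). \tag{13}$$

*Suppose that $b_1^2\neq b_2^2$ or that the beanies are identical. For every sufficiently small $\varepsilon>0$ there is a waltz of period $2\pi$ with*

$$\omega_i=1+O(\varepsilon),\qquad \theta_2-\theta_1=\delta+O(\varepsilon),\qquad ME=\mu\kappa\sigma^4+O(\varepsilon).$$

*Both robots and the platform remain in a bounded region for all time.*

Equation (13) says that the mean force on each wheel vanishes. The force needed to swing the platform around is canceled by a mean force arising from the small oscillations of the headings.

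*Proof.* First replace $\Lambda_i$ by $\Lambda_i-\langle\Lambda_i\rangle$ in the first equation of (9). Seek $2\pi$-periodic $C^2$ functions $\Theta_i-t$ and $\eta_i$ with prescribed means $\langle\Theta_i-t\rangle=x_i$. The operator $d^2/dt^2$ is invertible on functions of mean zero, and $d^2/dt^2+\Omega_i^2$ is invertible. The implicit function theorem gives a locally unique solution of this auxiliary problem, analytic in $\varepsilon,x,w$ and the parameters.

Since $\Lambda^0$ has frequency one, this solution satisfies

$$\vartheta_i=t+x_i+\varepsilon\xi_i^*+O(\varepsilon^2),\qquad \xi_i^*=b_i\Lambda_i^0,\qquad \eta=O(\varepsilon). \tag{14}$$

It solves (9) exactly when $\langle\Lambda\rangle=0$. At $\omega=\mathbf 1$ we have $G^{-1}S^1=(-a_2,a_1)/\sigma$. Hence (10)–(12) give $\langle\Lambda\rangle=\varepsilon F+O(\varepsilon^2)$, where

$$F=G^{-1}S^1+\langle\mathcal T\xi^*\rangle=\frac1\sigma\big(c\kappa(b_1+cb_2)-a_2,\ \ a_1-c\kappa(b_2+cb_1)\big). \tag{15}$$

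Take $x=(-\delta/2,\delta/2)$. Equation (13) forces $c\neq0$, so $(c\kappa,c^2\kappa)$ are local coordinates in place of $(\delta,w)$. In these coordinates $\sigma F$ is affine with determinant $b_2^2-b_1^2$. If this is nonzero, the zero of $F$ continues to a zero of $\langle\Lambda\rangle/\varepsilon$.

For identical beanies, reflect the plane, exchange the robots, and reverse time. This symmetry acts by

$$(\Theta_1,\Theta_2,\eta_1,\eta_2)(t)\mapsto-(\Theta_2,\Theta_1,\eta_2,\eta_1)(-t) \tag{16}$$

and sends $\Lambda_1(t)$ to $-\Lambda_2(-t)$. It preserves the auxiliary problem and therefore fixes its solution. Thus $\langle\Lambda_1\rangle=-\langle\Lambda_2\rangle$. The one remaining equation can be solved for $w$, since $\partial F_2/\partial w=-2a_1/(\sigma w)\neq0$. The resulting waltzes depend analytically on $\delta$ and $\nu$.

By (8), in one period $\psi$ advances by $\pi\varepsilon^2/(\mu\sigma^2)+O(\varepsilon^3)$, which is not a multiple of $2\pi$. All translational velocities rotate through this angle from one period to the next. The displacements over successive periods therefore form a geometric sequence whose ratio has modulus one and differs from one. Its partial sums are bounded. ∎

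For identical beanies, (13) reduces to $a=c(1+c)\kappa b$. The angle $\delta$ may be any obtuse angle when $\nu$ is inside the band $(\omega_{nat},\omega_{mod})$, and any acute angle when $\nu$ is outside its closure.

By (3), $n$ synchronized copies of a pair on a platform of mass $M$ obey the equations of one pair on a platform of mass $M/n$. On any given platform, a sufficiently large even number of identical beanies therefore has a motion that never relaxes.

### C. Linearization

We now linearize (9) about a waltz from Proposition 2, within its energy level. Assume

$$2\Omega_1,\,2\Omega_2\notin\mathbb Z,\quad\text{and either } \Omega_1\pm\Omega_2\notin\mathbb Z \text{ or the beanies are identical.} \tag{17}$$

Write the variation of $(\Theta,\eta)$ as $e^{izt}\sum_n(X_n,Y_n)e^{int}$, with $z$ near $0$, $\Omega_1$, or $\Omega_2$. For $n\ne0$, (17) keeps $z+n$ away from $0,\pm\Omega_1,\pm\Omega_2$. At $\varepsilon=0$, the equations for these modes therefore define an invertible operator from $H^2$ to $L^2$. A Neumann series solves them in terms of $(X,Y)=(X_0,Y_0)$, analytically in $z$ and $\varepsilon$.

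The operator $\mathcal T$ shifts $n$ by $\pm1$. Consequently, the zero mode of the variation of $\Lambda$ has the form $\varepsilon f+O(\varepsilon^2)$, where

$$f=\Sigma(z)(X+Y)-G^{-1}(a\Omega^2Y)$$

for a $2\times2$ matrix $\Sigma(z)$. The remaining equations are

$$\begin{aligned}z^2X&=\varepsilon^2\big(\beta f+iz\,q_z(X,Y)\mathbf 1\big)+O(\varepsilon^3),\\ (z^2-\Omega^2)Y&=\varepsilon^2gf+O(\varepsilon^3).\end{aligned}\tag{18}$$

The remainders are linear in $(X,Y)$. Here $q_z$ is the zero mode of the variation of $q$ at $\varepsilon=0$. We need only the fact that $q_0(\mathbf 1,0)=\langle\dot q\rangle=0$.

The matrix $\Sigma$ has four parts:

$$\Sigma(z)=D_0+izD+\Sigma_+(z)+\overline{\Sigma_+(-\bar z)}. \tag{19}$$

The real matrices $\varepsilon D_0$ and $\varepsilon D$ are the leading terms of the means, along the waltz, of the derivatives of $G^{-1}(S\dot\vartheta)$ with respect to $\vartheta$ and $\dot\vartheta$. The last two terms come from the modes $n=1$ and $n=-1$.

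*1) The matrix $D$.* By (11) and (13), at leading order

$$S^1=c\kappa\sigma(-b_1,b_2)=\langle S^0\dot\xi^*\rangle.$$

Along the waltz, (7) and (10) give

$$\frac{\partial\Lambda}{\partial\dot\vartheta}=G^{-1}\operatorname{diag}(S)+\frac\varepsilon\sigma\begin{pmatrix}0&-a_2\\a_1&0\end{pmatrix}+O(\varepsilon^2).$$

The first diagonal entry is $S_1/\sin^2\alpha+O(\varepsilon^2)$. Expanding it by (14), we find

$$\sigma^2D_{11}=S_1^1-\sigma\langle\Lambda_2^0\xi_2^*\rangle-\frac{3c}\sigma\langle S_1^0(\xi_2^*-\xi_1^*)\rangle=\kappa\sigma(2cb_1-b_2).$$

The same calculation gives $\sigma^2D_{22}=-\kappa\sigma(2cb_2-b_1)$.

Since $\langle\Lambda\rangle=0$, we also have $\langle G^{-1}S\rangle=-\varepsilon G^{-1}\langle S^0\dot\xi^*\rangle+O(\varepsilon^2)$. Therefore $D\mathbf 1=-G^{-1}S^1+(-a_2,a_1)/\sigma=0$.

*2) The matrix $\Sigma_+$.* Let $u=e^{i\delta}$, and let $\hat S$ be the coefficient of $e^{it}$ in $S_1^0$, so that $|\hat S|^2=\kappa\sigma^2/2$. The corresponding coefficients in $S_2^0,\Lambda_1^0,\Lambda_2^0$ are $\bar u\hat S$, $i\bar u\hat S/\sigma$, and $-i\hat S/\sigma$.

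By (12), $\mathcal T$ takes mode $0$ to mode $1$ by the matrix $i\hat S\sigma^{-2}U_+$. It takes mode $1$ to mode $0$ by $i\overline{\hat S}\sigma^{-2}U_-$. Here

$$U_+=\begin{pmatrix}z+1+c\bar u&-c\bar u(z+2)\\-c(z+2)&\bar u(z+1)+c\end{pmatrix},\qquad U_-=\begin{pmatrix}z-cu&-cu(z-1)\\-c(z-1)&uz-c\end{pmatrix}.$$

The response of the headings in mode $1$ is given by (6). Hence

$$\Sigma_+(z)=-\frac{\kappa}{2\sigma^2}\,U_-\operatorname{diag}\big(\chi_1(z+1),\chi_2(z+1)\big)\,U_+. \tag{20}$$

For $\{i,j\}=\{1,2\}$, define

$$\begin{aligned}h_i(z)&=(2z+1)\chi_i(z+1)-c(z-1)(z+2)\chi_j(z+1),\\ \Gamma_i(z)&=2cb_i-b_j+\frac c{2z}\big(h_i(z)-h_i(-z)\big).\end{aligned}$$

The limiting value at zero is $\Gamma_i(0)=4cb_i-(1+c^2)b_j-cd_i-2c^2d_j$. For real $z$, the diagonal entries of (20) have imaginary parts $c\kappa h_1/(2\sigma)$ and $-c\kappa h_2/(2\sigma)$. Thus

$$\operatorname{Im}\Sigma_{11}(z)=\frac{\kappa z}\sigma\Gamma_1(z),\qquad \operatorname{Im}\Sigma_{22}(z)=-\frac{\kappa z}\sigma\Gamma_2(z). \tag{21}$$

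*3) The expansion at $z=0$.* We have $U_+\mathbf 1=i\sigma(z+1)(\bar u,-1)$. For real $z$, it follows that

$$\operatorname{Im}\Sigma_+(z)\mathbf 1=\frac{c\kappa}{2\sigma}(z^2-1)\,(-\chi_1-c\chi_2,\ \chi_2+c\chi_1),$$

with the $\chi_i$ evaluated at $z+1$. Together with $D\mathbf 1=0$, this gives

$$-i\Sigma'(0)\mathbf 1=\frac{c\kappa}\sigma(-d_1-cd_2,\ d_2+cd_1). \tag{22}$$

Differentiating the auxiliary solution in Proposition 2 with respect to $x$ solves the equations for $n\neq0$ at $z=0$, with $Y=O(\varepsilon^2)$. Hence $\Sigma(0)=\partial F/\partial x$ at fixed $w$. By (13) and (15),

$$\Sigma(0)=\begin{pmatrix}A_2&-A_2\\-A_1&A_1\end{pmatrix},\qquad A_i=a_i\frac{1+3c^2}{c\sigma^2}+c\kappa b_i. \tag{23}$$

*4) The slow frequencies.* Define

$$\begin{gathered}\Delta=\beta_1A_2+\beta_2A_1,\qquad \tau=\frac\kappa\sigma\big(\beta_1\Gamma_1(0)-\beta_2\Gamma_2(0)\big),\\ P=\frac{\beta_1\beta_2c\kappa}\sigma\big((d_2+cd_1)A_2-(d_1+cd_2)A_1\big),\end{gathered}$$

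and suppose $\Delta>0$. Near $z=0$, the second equation of (18) gives $Y=O(\varepsilon^2)X$. With $\zeta=iz$, the first becomes $(\zeta^2+\varepsilon^2Z)X=0$, where $Z(\zeta,\varepsilon)$ is real analytic and

$$Z(\zeta,0)X=\beta\,\Sigma(-i\zeta)X+\zeta\,q_{-i\zeta}(X,0)\mathbf 1.$$

Because $q_0(\mathbf 1,0)=0$, the last term affects neither $\operatorname{tr}Z$ nor $Z\mathbf 1$ to first order in $\zeta$. Time translation gives $\det Z(0,\varepsilon)=0$. Compute the determinant from $Z\mathbf 1$ and the second column of $Z$. Equations (21)–(23) then yield

$$\operatorname{tr}Z=\Delta+\tau\zeta+\varepsilon\Delta_1+O(|\zeta|^2+\varepsilon^2),\qquad \det Z=\zeta\big(P+O(|\zeta|+\varepsilon)\big),$$

with $\Delta_1$ real.

The characteristic equation is $\zeta^4+\varepsilon^2\zeta^2\operatorname{tr}Z+\varepsilon^4\det Z=0$. Remove the factor $\zeta$. The substitutions $\zeta=\varepsilon^2v$ and $\zeta=\varepsilon v$ give, respectively,

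$$\Delta v+P=O(\varepsilon),\qquad v^3+\Delta v+\varepsilon(\tau v^2+\Delta_1v+P)=O(\varepsilon^2).$$

The implicit function theorem now gives three roots:

$$\begin{gathered}\zeta_0=-\varepsilon^2P/\Delta+O(\varepsilon^3),\qquad \zeta_\pm=\pm i\varepsilon\sqrt\Delta+O(\varepsilon^2),\\ \operatorname{Re}\zeta_\pm=-\tfrac12\varepsilon^2(\tau-P/\Delta)+O(\varepsilon^3).\end{gathered}\tag{24}$$

## VI. Stable Trajectories of a Passive Pair

### A. Unequal Beanies

**Proposition 3.** *In the setting of Proposition 2, let $b_1^2\ne b_2^2$ and assume (17). If*

$$\Delta>0,\qquad 0<P<\tau\Delta,\qquad \Gamma_1(\Omega_1)>0>\Gamma_2(\Omega_2), \tag{25}$$

*then for all sufficiently small $\varepsilon>0$ the waltz is exponentially attracting within its energy level.*

The first two conditions stabilize the spin rate and the angle between the headings. The last makes free vibrations of the rotors decay.

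*Proof.* The three roots in (24) have negative real part. Near $z=\Omega_i$, we can eliminate $X$ and the other component of $Y$ from (18). The remaining scalar equation has a root

$$z_i=\Omega_i+\frac{\varepsilon^2g_i}{2\Omega_i}\Big(\Sigma_{ii}(\Omega_i)-\frac{a_i\Omega_i^2}{\sigma^2}\Big)+O(\varepsilon^3).$$

By (21) and (25), $\operatorname{Im}z_i>0$. Since the equations are real, $-\bar z_i$ is also a Floquet frequency. We have found seven multipliers inside the unit circle, and they are distinct by (17) and (24). With the trivial multiplier, they account for all eight. ∎

These inequalities can be met whatever the parameters of one of the robots.

**Proposition 4.** *Let beanie 2 be arbitrary. Let beanie 1 have any mass, an offset and inertias satisfying*

$$a_1=\frac{a_2}{2},\qquad B_1+C_1=\frac{B_2}{4},$$

*and a sufficiently large stiffness $k_1$. Then for every sufficiently small $M>0$ there is a nonempty open set of reduced states whose motions converge exponentially to waltzes. On these motions both robots spin forever and remain in a bounded region. The conclusion persists under sufficiently small changes of all parameters.*

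The proof shows that the pair spins at a rate close to $\omega_{nat}$ of beanie 2, with headings about $60^\circ$ apart.

*Proof.* Begin with $\nu$ equal to $\omega_{nat}$ of beanie 2, and put $\varrho=B_2/C_2$. Then

$$b_2=0,\qquad \Omega_2^2=1+\varrho,\qquad d_2=2\beta_2\frac{1+\varrho}{\varrho}=\frac{2a_2}{B_2}=\beta_1.$$

As $k_1\to\infty$, the term $g_1/(z^2-\Omega_1^2)$ in (6) tends to zero locally uniformly, with its derivative. Thus $b_1\to\beta_1$ and $d_1\to2\beta_1$. For large $k_1$, equation (13) is solved by $c=\frac12$ and $\kappa=2a_2/b_1$. Then $A_1=10a_2/3$ and $A_2=14a_2/3$. In the limit,

$$\begin{gathered}\Gamma_1(0)=\tfrac12\beta_1,\qquad\Gamma_2(0)=-\tfrac{11}4\beta_1,\qquad \Delta=\tfrac13a_2(14\beta_1+10\beta_2),\\ \sigma\tau=a_2\big(\beta_1+\tfrac{11}2\beta_2\big),\qquad \sigma P=a_2^2\beta_1\beta_2.\end{gathered}$$

These values satisfy $\Delta>0$ and $0<P<\tau\Delta$.

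At both $z=\Omega_i$ and $z=-\Omega_i$,

$$(2z+1)\chi_i(z+1)=g_i+\beta_i\frac{2z+1}{(z+1)^2}.$$

It follows that $h_1(\pm\Omega_1)$ stays bounded, so $\Gamma_1(\Omega_1)\to\beta_1>0$. For beanie 2 the terms $g_2$ cancel, and

$$\Gamma_2(\Omega_2)\to-\beta_1+\frac{c\,\big(2\beta_2\Omega_2^2-c\beta_1(5-\Omega_2^2)\big)}{(\Omega_2^2-1)^2}=-\beta_1\frac{4\varrho^2-3\varrho+4}{4\varrho^2}<0.$$

Thus (25) and $b_1^2\ne b_2^2$ hold for every sufficiently large $k_1$.

Fix such a $k_1$. The solution of (13) and the quantities in (25) vary continuously with $\nu$ near its chosen value. The values of $\nu>0$ violating (17) form a discrete set. After a small change of $\nu$ if necessary, Propositions 2 and 3 apply.

By Section III-A, the attracting waltz persists, with a trapping neighborhood, under small changes of the energy and the parameters. The union of these neighborhoods over nearby energies contains an open set of the reduced space.

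Convergence has asymptotic phase. The velocities along each attracted motion therefore differ by an exponentially decaying error from those of a rigidly rotated waltz. Its positions are bounded by the last step of the proof of Proposition 2. ∎

As an example, let beanie 2 have all parameters equal to one, as in [1]. Let beanie 1 be a half-size copy with the same mass and spring, so that $a_1=\frac12$ and $B_1=C_1=\frac14$. At $\nu=1$ we have $(\Omega_1,\Omega_2)=(2\sqrt2,\sqrt2)$ and $(b_1,b_2)=(\frac67,0)$. Equation (13) gives $\delta=\pi/3$ and $\kappa=\frac73$. Then

$$\Delta=\frac{19}3,\quad \sigma\tau=\frac{81}{28},\quad \sigma P=\frac{97}{42},\quad \Gamma_1(\Omega_1)=\frac{887}{833},\quad \Gamma_2(\Omega_2)=-\frac{127}{238}.$$

This pair has an attracting waltz on every sufficiently light platform.

The compliance of the rotors matters here. Setting $g_1=g_2=0$, which corresponds to locking both rotors, gives

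$$\sigma\tau=2c\kappa(\beta_1^2-\beta_2^2),\qquad \sigma P=-2\beta_1\beta_2(c\kappa)^2(\beta_1^2-\beta_2^2).$$

In that case (13) forces $c>0$, so $P\tau\le0$ and (25) cannot hold.

### B. Identical Beanies

For identical robots, the waltzes of Proposition 2 are invariant under the reversing symmetry (16), so they cannot be exponentially attracting. Perpetual spinning nevertheless occurs on a set of positive measure.

**Proposition 5.** *For any two identical beanies and every sufficiently small $M>0$, a set of positive Lebesgue measure in the nine-dimensional reduced space is filled by invariant four-dimensional tori on which $\omega_1,\omega_2>0$.*

*Proof.* We drop the robot index and label the waltzes by $\delta$ and $\Omega=\omega_{mod}/\nu$. Restrict $\delta$ to a closed interval of positive length in $(0,\pi/2)$. For large $\Omega$, the number $b$ is close to $\beta>0$, and (13) determines a bounded $\kappa>0$. By (23),

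$$\Delta=2\beta a\,\frac{1+c+2c^2}{c\sigma^2}>0.$$

*Step 1: the multipliers lie on the unit circle.* The matrices $D_0,D$ depend on $\Omega$ only through $b$ and $\kappa$, and $\chi(\Omega\pm1)=O(1/\Omega)$. Equations (19) and (20) therefore give $\Sigma(\Omega)=O(\Omega)$. As $\Omega\to\infty$, the eigenvalues $y_\pm$ of $\Omega^{-2}\Sigma(\Omega)-aG^{-1}$ tend uniformly to the distinct real numbers $-a/(1\pm c)$.

Fix a short closed interval of sufficiently large $\Omega$ that avoids $\frac12\mathbb Z$. By (18) and (24), there are Floquet frequencies

$$z_1=\varepsilon\sqrt\Delta+O(\varepsilon^2),\qquad z_{2,3}=\Omega+\tfrac12\varepsilon^2g\,\Omega\,y_\pm+O(\varepsilon^3).$$

For small $\varepsilon>0$, their multipliers and the complex conjugates of those multipliers have six distinct nonzero arguments.

The waltzes fill a three-dimensional manifold, parametrized by phase, $\nu$, and $\delta$. It is embedded at $\varepsilon=0$, and hence for small $\varepsilon$. Its tangent space accounts for the other three multipliers, all equal to one.

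Reality and (16) make the set of multipliers invariant under inversion in the unit circle. Inversion preserves arguments, so each of the six lies on the circle. Thus $z_1,z_2,z_3$ are real, and they are analytic in $(\Omega,\delta)$.

*Step 2: the functions $1,z_1,z_2,z_3$ are linearly independent.* As $\varepsilon\to0$,

$$\Big(1,\ z_2,\ \frac{z_1}\varepsilon,\ \frac{z_2-z_3}{\varepsilon^2}\Big)\to\Big(1,\ \Omega,\ \sqrt\Delta,\ \tfrac12g\Omega(y_+-y_-)\Big) \tag{26}$$

uniformly. The analytic functions $1,\sqrt\Delta,c/\sigma^2$ of $\delta$ are independent, as their behavior as $c\to0$ shows. Moreover, $y_+-y_-\to2ac/\sigma^2$ as $\Omega\to\infty$.

Linear independence survives small uniform perturbations. If our interval of $\Omega$ was chosen far enough out, then $1,\sqrt\Delta,y_+-y_-$ are independent at each fixed $\Omega$. In any relation among the limits in (26), the last two coefficients must therefore vanish. The first two then vanish as well. This proves the claim for small $\varepsilon$.

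*Step 3: invariant tori.* Fix such an $\varepsilon$ and return to the original unit of time. In the coordinates $(w,\Theta,\dot\Theta,\eta,\dot\eta)$, the symmetry (16) is a linear reversing involution $\mathcal R$. Write the waltzes as $\Phi(\varphi_0,\nu,\delta)$ with $\dot\varphi_0=\nu$, so that $\mathcal R\Phi(\varphi_0)=\Phi(-\varphi_0)$.

The six nontrivial multipliers are simple. On a small ball of $(\nu,\delta)$, we can therefore choose Floquet solutions $e^{iz_j\varphi_0}v_j(\varphi_0)$ analytically and normalize them by $\mathcal Rv_j(\varphi_0)=\overline{v_j(-\varphi_0)}$. For small $\rho>0$, the formula

$$\Phi(\varphi_0,\nu,\delta)+\rho\operatorname{Re}\sum_{j=1}^3\ell_je^{i\varphi_j}v_j(\varphi_0,\nu,\delta),\qquad 1<\ell_j<2,$$

defines analytic coordinates $\varphi\in\mathbb T^4$ and $I=(\nu,\delta,\ell_1,\ell_2,\ell_3)$ on an open set. In these coordinates $\mathcal R$ is $(\varphi,I)\mapsto(-\varphi,I)$.

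The Floquet solutions solve the linearized equations exactly, and the nonlinear terms are $O(\rho^2)$. After division by $\rho$ in the normal directions, the equations become

$$\dot\varphi=\nu\,(1,z_1,z_2,z_3)+O(\rho),\qquad \dot I=O(\rho),$$

on a complex neighborhood independent of $\rho$. By Step 2 and analyticity, the four frequencies are linearly independent on every ball. The theorem in Section III-B applies for small $\rho$. The resulting tori lie within $O(\rho)$ of the waltzes, so $\omega_1,\omega_2>0$ on them. ∎

## VII. Conclusions and Future Work

The damping produced by a wheel constraint need not survive when a passive robot shares its platform. At bounded energy, a heavy enough platform preserves it for any number of beanies. On a sufficiently light platform, two identical beanies spin forever from a set of states of positive measure, and a suitable unequal pair does so from an open set.

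Three questions remain. We do not know whether a waltz can be reached by winding the springs and releasing the robots from rest. We have not located the largest platform mass at which a given pair can spin forever, and Proposition 1 does not exclude such motion on a heavy platform at very high energy. Finally, the waltzes of large groups in Section V-B have been constructed only for exactly synchronized copies, and their stability is open.
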